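# The Exact Value of Performative Privacy: Protecting Every User Costs at Most One Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative privacy, users leave a learning system once a membership inference attack detects them. Mukherjee, Cyffers and Chevaleyre showed that adding noise can then beat non-private estimation. This leaves open whether a platform that cares only about accuracy, and may use any mechanism, should protect its users. We answer this question for repeated Gaussian mean estimation, where evidence of membership accumulates over time, leaked users leave, and the others recruit. We compute the minimax cumulative error, with its exact asymptotic constant, for every allowed fraction of leaked users. Among mechanisms whose leakage builds up gradually, leaking nobody is optimal. Among all mechanisms, leaking nobody is never optimal, but the loss is recovered by raising the users' log-likelihood tolerance by $\ln 2$. Without recruitment the cost is exactly this one bit, and optimal mechanisms leak almost every user.

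## 1 Introduction

A common argument for privacy is that it pays for itself: protected users keep contributing, and their data improves later models. Mukherjee et al. (2026) formalized this argument as *performative privacy*. A user is leaked when the log-likelihood ratio for her membership exceeds a tolerance $\tau$. Leaked users may leave, and the others may recruit. For randomized response and for Gaussian noise at a fixed scale, they showed that a finite privacy budget can give the lowest long-term error.

Tuning a given mechanism does not tell us what a self-interested platform would do. The platform can vary its noise, weight users unequally, or disclose some of them on purpose. An attacker, in turn, can combine all past releases. Mukherjee et al. treat each round's leakage separately, and list composition and time-varying budgets as future work.

In this work, we let leakage accumulate and optimize over all mechanisms. Private and unrestricted mechanisms turn out to have errors of the same order, so the comparison is decided by exact constants. Our contributions are the following:

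- We determine the optimal cumulative error for every tolerance, recruitment intensity and allowed fraction of leaked users (Theorem 1). Without recruitment, the whole frontier has a closed form (Theorem 3).
- We determine when privacy maximizes utility. It does so among gradual mechanisms. Among all mechanisms it does not, but it is within one bit of tolerance (Theorem 2).
- We prove a lower bound for arbitrary mechanisms (Section 4) and match it with a mechanism that steers every user's likelihood ratio at once (Section 5).

## 2 Related work

**Privacy and participation.** The leave-one-out test, the threshold, and the departure and recruitment rules come from Mukherjee et al. (2026), who build on performative prediction (Perdomo et al., 2020). Ichihashi (2023) studies a platform that gradually learns a consumer's type, but not population-level estimation.

**Membership inference and composition.** Our lower bound starts from the fingerprinting identity (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2021). Interactive fingerprinting codes, in which accused users are removed, show that $N$ users can support only about $N^2$ adaptive queries (Steinke & Ullman, 2015). These works predict the order of our error, but not its constant or its dependence on the number of leaks. Michel et al. (2026) study likelihood-ratio attacks on sequences of releases. Individual filters (Feldman & Zrnic, 2021) and realisation-level filters (Taylor et al., 2026) stop using data before a budget is exceeded. Our mechanism instead keeps adjusting each user's weight.

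**Bounded martingales and persuasion.** The function $I$ below gives the maximal variation of a bounded martingale (Mertens & Zamir, 1977; De Meyer, 1998). Our single-user problem reduces to theirs when there are no leaks and no recruits. We also use the drift of Föllmer (1985), the supermartingale associated with a random time (Azéma, 1972), and a pathwise argument in the style of Acciaio et al. (2013). Holding a belief below a threshold through occasional full disclosure is an idea from Bayesian persuasion (Kamenica & Gentzkow, 2011; Ely, 2017).

## 3 Mean estimation with cumulative leakage

### 3.1 Setting

There are $T$ rounds and $N$ initial users. At round $t$, each user $i$ in the current population $U_t$ submits $z_{i,t}=\mu_t+x_{i,t}$. The means $\mu_t\in[-1,1]^d$ are arbitrary and unknown, and the $x_{i,t}\sim\mathcal N(0,I_d)$ are independent. Let $Z_{\le t}$ be the labelled records submitted so far, and $Z^{-i}_{\le t}$ the same records without those of user $i$.

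A *mechanism* is any sequence of Markov kernels $\mathcal M_t(\cdot\mid Z_{\le t},O_{<t})$. The output $O_t$ consists of an estimate $o_t\in\mathbb R^d$ and an optional public message. The evidence about user $i$ is

$$\Lambda_{i,t}\triangleq\sum_{s\le t}\ln\frac{d\mathcal M_s(\cdot\mid Z_{\le s},O_{<s})}{d\mathcal M_s(\cdot\mid Z^{-i}_{\le s},O_{<s})}(O_s),$$

where the ratio is $+\infty$ on the singular part.

**Population evolution.** User $i$ is *leaked* from the first round $\zeta_i$ at which $\Lambda_{i,t}>\tau$. After each round, every leaked user still present leaves with probability $q$. Every other user stays and recruits one new user with probability $r$.

**Regime.** We fix $d\ge1$, $\tau>0$, $q\in(0,1]$, $\lambda\ge0$ and $\alpha>0$, and let

$$N\to\infty,\qquad N^{1+\alpha}\le T=o(N^2),\qquad r=\lambda/T .$$

Without leaks, the population thus grows by a factor $e^\lambda$. The error per round will be of order $T/N^2$. In this range it vanishes, but it dominates the sampling error $1/N$.

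**Utility.** The cumulative error is $\mathcal E_{\rm total}\triangleq\sup_\mu\sum_t\mathbb E\|o_t-\mu_t\|^2$. Let $\mathcal E^*(\ell)$ be its infimum over mechanisms that leak at most $\ell$ users in expectation, for every $\mu$.

### 3.2 The Optimal Long-Term Error

Write $K=e^\tau$. The *expected shortfall* of an integrable variable $Y$ is

$$\mathrm{ES}(Y)\triangleq\max\{\mathbb E[hY]:0\le h\le K,\ \mathbb Eh=1\}=\min_{y}\{y+K\,\mathbb E(Y-y)_+\}.\tag{1}$$

The equality is standard (Rockafellar & Uryasev, 2000; Föllmer & Schied, 2016). The functional ES depends only on the law of $Y$. It is monotone, sublinear and $K$-Lipschitz in $L^1$.

Let $\varphi$ and $\Phi$ be the density and distribution function of a standard normal $G$, and put

$$I(x)\triangleq\varphi(\Phi^{-1}(x)),\qquad\kappa(\tau)\triangleq e^\tau I(e^{-\tau}).$$

Then (1) gives $\mathrm{ES}(G)=\kappa(\tau)$ and $\mathrm{ES}(|G|)=\kappa(\tau+\ln2)$.

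For a path $R$ started at $0$ and $\theta\in[0,\infty]$, let

$$Y_\theta(R)\triangleq\max\{R_{\rm end},\ \max R-\theta\}.$$

Let $W$ be a Brownian motion and $\pi:[0,1]\to[0,\infty)$ a bounded measurable function. Let $u=u_{\pi,\theta}$ be the unique continuous solution of

$$u(s)=\mathrm{ES}\big(Y_\theta(R^s)\big),\qquad R^s(t)=\int_s^t\pi\,dW+\lambda\int_s^tu,\quad t\in[s,1].\tag{2}$$

One can read $\pi$ as the price of accuracy, $\theta$ as a fine per leak, and $u(s)$ as the value of a user who joins at time $s$, including her recruits. With the convention $0\cdot\infty=0$, define

$$V(\tau,p)\triangleq\sup_{\pi\ne0,\ \theta\in[0,\infty]}\frac{\big(\int_0^1\pi^{2/3}\big)^3}{\big(u_{\pi,\theta}(0)+\theta p\big)^2}.\tag{3}$$

**Theorem 1 (Optimal Long-Term Error).** *If $\ell_N\ge1/N$ and $\ell_N/N\to p\in[0,\infty]$, then*

$$\mathcal E^*(\ell_N)=\big(V(\tau,p)+o(1)\big)\frac{d^2T^2}{N^2}.$$

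The limit does not depend on $q$. Moreover, leaking nobody with probability $1-1/N$ costs no more than leaking $o(N)$ users. All proofs are in the appendices.

### 3.3 When Privacy Maximizes Utility

Write $V_{\rm priv}(\tau)=V(\tau,0)$ and $V_{\rm free}(\tau)=V(\tau,\infty)$.

Call a sequence of mechanisms *gradual* if, for every $\epsilon>0$, the expected number of leaked users with $\Lambda_{i,\zeta_i}>\tau+\epsilon$ is $o(N)$, uniformly in $\mu$. A gradual mechanism may leak everyone, provided users cross the threshold by small steps. The class contains all mechanisms whose individual rounds are $(o(1),o(1/T))$-differentially private with respect to deleting a user, whatever their total budget.

**Theorem 2 (The Cost of Protecting Everyone).** *For every $\tau>0$ and $\lambda\ge0$:*

1. *Every gradual sequence has $\mathcal E_{\rm total}\ge(V_{\rm priv}(\tau)-o(1))\,d^2T^2/N^2$. This bound is attained by a gradual sequence that leaks nobody with probability at least $1-1/N$.*
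2. *Over all mechanisms,*
$$V_{\rm priv}(\tau+\ln2)\le V_{\rm free}(\tau)<V_{\rm priv}(\tau).$$
3. *We have $V_{\rm priv}(\tau)=c_\lambda/\kappa(\tau)^2$, where $c_\lambda\in[e^{-2\lambda},1]$ depends only on $\lambda$. The ratio $V_{\rm priv}/V_{\rm free}$ tends to $1$ as $\tau\to\infty$ and to $\infty$ as $\tau\to0$.*

**Remark (Why disclosure helps).** Suppose the platform publishes each member's name with probability $1/2$. Not being named is then evidence of non-membership, and it halves the likelihood ratio of every remaining user. The platform can spend this slack on accuracy.

### 3.4 The Case Without Recruitment

**Theorem 3 (Leakage–Utility Frontier).** *If $\lambda=0$, then for $p\in[0,1]$,*

$$V(\tau,p)^{-1/2}=e^\tau\Big[I\Big(e^{-\tau}\big(1-\tfrac p2\big)\Big)+I\Big(e^{-\tau}\tfrac p2\Big)\Big].$$

*Moreover, $V_{\rm free}(\tau)=V(\tau,1)=V_{\rm priv}(\tau+\ln2)$, and $V(\tau,\cdot)$ is strictly decreasing on $[0,1]$. Hence every asymptotically optimal unrestricted mechanism leaks $(1-o(1))N$ users in expectation, for some $\mu$.*

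Protecting everyone multiplies the optimal error by about $1.16$ at $\tau=5$ and $1.99$ at $\tau=1$. At $\tau=0.02$, a tolerance used by Mukherjee et al., the factor is about $276$. The incentive to expose users is thus very large when they are highly sensitive to exposure.

## 4 General bound on the error

Accuracy forces the outputs to correlate with the records. In the world without user $i$, her accumulated correlation is a time-changed Brownian motion. Her likelihood ratio, set to zero when she is leaked, is a supermartingale bounded by $K$. The next lemma gives the most that such a process can collect.

**Lemma 1 (Value of One User).** *Let $(R_t)_{0\le t\le n}$ be integrable and adapted, with $R_0=0$ and trivial initial $\sigma$-field. For $\theta<\infty$,*

$$\max_X\Big\{\mathbb E\sum_{t=1}^nX_t(R_t-R_{t-1})-\theta(1-\mathbb EX_n)\Big\}=\mathrm{ES}(Y_\theta(R)),$$

*where $X$ ranges over $[0,K]$-valued supermartingales with $X_0=1$. Over martingales, the maximum is $\mathrm{ES}(R_n)$.*

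**Theorem 4 (Lower Bound).** *Let $\tau'\ge\tau$ and $p\in[0,\infty]$. Suppose that, uniformly in $\mu$, the expected number of leaked users with $\Lambda_{i,\zeta_i}>\tau'$ is at most $(p+o(1))N$. Then*

$$\mathcal E_{\rm total}\ge\big(V(\tau',p)-o(1)\big)\frac{d^2T^2}{N^2}.$$

## 5 An optimal mechanism

### 5.1 Plans

Split time into $k$ epochs. Cohort $0$ consists of the initial users, and cohort $j$ of those recruited during epoch $j$. Let $G_1,\dots,G_k$ be independent $\mathcal N(0,1/k)$ variables.

A *plan* gives each cohort $j<k$ a supermartingale $(h_{j,b})_{j\le b\le k}$ with values in $[0,K]$, where $h_{j,j}=1$ and $h_{j,b}$ is a function of $G_{j+1},\dots,G_b$. It prescribes the likelihood ratio of an unleaked user after epoch $b$. Set $\varrho=e^{\lambda/k}-1$ and $n_0=1$, and define

$$S_b=\sum_{j<b}n_j\mathbb Eh_{j,b},\qquad n_b=\varrho S_b,$$

$$A_b=k\sum_{j<b}n_j\mathbb E[G_bh_{j,b}],\qquad L=\sum_{j<k}n_j(1-\mathbb Eh_{j,k}).$$

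In units of $N$, these will be the active population, the cohort size, the total weight and the number of leaks.

A plan is *regular* if:

- every $A_b$ is positive;
- every $h_{j,b}$ has bounded derivatives of all orders and takes values in a compact subset of $(0,K)$;
- the ratios $\mathbb E[h_{j,b}\mid G_{<b}]/h_{j,b-1}$ either all equal $1$ (a *martingale plan*) or all stay in a compact subset of $(0,1)$.

**Lemma 2 (Optimal Plans).** *For every $V'>V(\tau,p)$, there are $k$ and a regular plan with $\frac1k\sum_bA_b^{-2}<V'$. It can be taken to be a martingale plan if $p=0$, and to satisfy $L<p$ if $p>0$.*

### 5.2 The Steered Gaussian Mechanism

Fix a regular plan. Put $D=dT$, $\sigma_b=\sqrt D/(NA_b)$ and $m_b=A_b/S_b$. For $v\in[\frac{b-1}k,\frac bk]$, let

$$H_{j,b}(v,g,x)\triangleq\mathbb E\,h_{j,b}\big(g,\ x+\sqrt{b/k-v}\;G\big).$$

Each active user $i$ has a cohort $j(i)$, a list $g_i$ of past scores and a current score $B_i$.

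**Algorithm 1.** For each epoch $b=1,\dots,k$:

1. At its first round, activate cohort $b-1$ and set all current scores to $0$.
2. Keep each active user independently with probability $H_{j(i),b}(\frac{b-1}k,g_i,0)/h_{j(i),b-1}(g_i)$. Publish the names of the others and deactivate them for good.
3. At each round $t$ of the epoch:
   - Let $\bar z$ be the mean of the active records, and $y_i=z_{i,t}-\bar z$.
   - Set $w_i=\partial_x\ln H_{j(i),b}(\frac{t-1}T,g_i,B_i)$.
   - Draw $\xi\sim\mathcal N(0,I_d)$ and set $\eta=\xi+D^{-1/2}\sum_iw_iy_i$.
   - Release $o_t=\bar z+\sigma_b\eta$.
   - Update $B_i\leftarrow B_i+D^{-1/2}\langle\eta,y_i\rangle+m_b/T$.
4. Append $B_i$ to $g_i$.

Users who leave are deactivated, and the estimate is $0$ if nobody is active. Since $\eta=(o_t-\bar z)/\sigma_b$, the state is a function of the records and past outputs, as Section 3.1 requires. A martingale plan never names anyone.

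Deleting one user changes every other user's weight. The main point of the analysis is that this indirect leakage is negligible when $T\gg N$.

**Theorem 5 (Upper Bound).** *For a regular plan, Algorithm 1 satisfies*

$$\mathcal E_{\rm total}\le\Big(\frac1k\sum_bA_b^{-2}+o(1)\Big)\frac{d^2T^2}{N^2}.$$

*Uniformly in $\mu$, it leaks at most $(L+o(1))N$ users in expectation. For a martingale plan, this expectation is $O(N^{-a})$ for every $a$.*

## 6 Discussion and future work

The argument that privacy pays for itself is correct for platforms whose leakage is gradual. It fails for unrestricted platforms, because a threshold on membership evidence can be gamed by deliberate disclosure. Ruling out such jumps is enough to make full protection optimal.

Our results are asymptotic and concern Gaussian data with known covariance. Privacy here means that nobody is leaked under the data distribution. We do not claim that Algorithm 1 is differentially private on worst-case inputs. Extending the formula to regression, to $T$ of order $N$, and to users who anticipate disclosure remains open.

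# Appendix

## A Proofs from Section 3

### A.1 Properties of the User Value

Let $\Psi u$ denote the right side of the first equation in (2). The map $\Psi$ is monotone and satisfies

$$|\Psi u-\Psi u'|(s)\le\lambda\int_s^1|u-u'|.$$

It preserves continuity, because for $s<s'$,

$$|Y_\theta(R^s)-Y_\theta(R^{s'})|\le\max_{[s,s']}|R^s|.\tag{4}$$

Picard iteration therefore gives a unique continuous solution, which is nonnegative. It also shows that a larger map has a larger solution.

Write $\|\pi\|_{[s]}=(\int_s^1\pi^2)^{1/2}$. We have

$$R^s(1)\le Y_\theta(R^s)\le\max_t\int_s^t\pi\,dW+\lambda\int_s^1u.$$

By the reflection principle, the maximum on the right has the law of $\|\pi\|_{[s]}|G|$. Solving the two resulting linear equations gives

$$\kappa(\tau)J(\pi)=u_{\pi,\infty}(0)\le u_{\pi,\theta}(0)\le\kappa(\tau+\ln2)J(\pi),\tag{5}$$

where $J(\pi)=\|\pi\|_2+\int_0^1\lambda e^{\lambda s}\|\pi\|_{[s]}\,ds$. In the same way, $u(s)\le e^\lambda\kappa(\tau+\ln2)\|\pi\|_2$ for all $s$.

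By (4), $u$ is $\frac12$-Hölder, with a constant depending only on $\tau$, $\lambda$ and $\|\pi\|_\infty$. Finally, $Y_\theta(R)-Y_\infty(R)=(\max R-R_{\rm end}-\theta)_+$. Dominated convergence and Grönwall's inequality then give $u_{\pi,\theta}\to u_{\pi,\infty}$ as $\theta\to\infty$.

### A.2 Proof of Theorem 1

The lower bound is Theorem 4 with $\tau'=\tau$. The upper bound follows from Lemma 2 and Theorem 5 by letting $V'\downarrow V(\tau,p)$. ∎

### A.3 Proof of Theorem 2

**Part 3.** By (5), $V_{\rm priv}=c_\lambda/\kappa(\tau)^2$ with $c_\lambda=\sup_\pi(\int\pi^{2/3})^3/J(\pi)^2$. Jensen's inequality gives $c_\lambda\le1$, and $\pi\equiv1$ gives $c_\lambda\ge e^{-2\lambda}$.

Also by (5), $V_{\rm free}\ge c_\lambda/\kappa(\tau+\ln2)^2$. Dropping the drift in (2) gives $V_{\rm free}\le\kappa(\tau+\ln2)^{-2}$, and clearly $V_{\rm free}\le V_{\rm priv}$. The two limits follow, since $\kappa(\tau)\sim\sqrt{2\tau}$ at infinity, $\kappa(0^+)=0$ and $\kappa(\ln2)>0$.

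**Part 1.** Apply Theorem 4 with $p=0$ and let $\tau'\downarrow\tau$. Attainment is Theorem 1 with $\ell_N=1/N$.

To verify the example in Section 3.3, suppose a round is $(\epsilon_N,\delta_N)$-differentially private. The conditional probability $\beta$ that it increases $\Lambda_i$ by more than $\epsilon$ satisfies $\beta\le e^{\epsilon_N-\epsilon}\beta+\delta_N$. Thus $\beta=o(1/T)$, and we sum over rounds and users.

**Part 2.** The first inequality was shown in Part 3. For the second, normalize $\|\pi\|_2=1$ and let $R=R^0$ be built from $u_{\pi,\infty}$. Its total drift and $u_{\pi,\infty}(0)$ are at most a constant $C=C(\tau,\lambda)$.

Split $\int_0^1\pi\,dW=\Gamma_1+\Gamma_2$ at the time when half the variance has accumulated. The density $h=K\mathbf 1\{\Gamma_1+\Gamma_2>\Phi^{-1}(1-1/K)\}$ attains $\mathrm{ES}(R(1))$. Also, $\max R\ge R(1)+(-\Gamma_2-C)_+$. Hence

$$u_{\pi,0}(0)\ge\mathrm{ES}(\max R)\ge u_{\pi,\infty}(0)+c,\qquad c=\mathbb E[h(-\Gamma_2-C)_+]>0.$$

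The constant $c$ does not depend on $\pi$, so $V_{\rm free}\le(1+c/C)^{-2}V_{\rm priv}$. ∎

### A.4 Proof of Theorem 3

For $\lambda=0$, a time change shows that $u_{\pi,\theta}(0)$ depends on $\pi$ only through $\|\pi\|_2$. By Jensen's inequality and homogeneity in $(\pi,\theta)$, we may take $\pi\equiv1$. Thus

$$V(\tau,p)^{-1/2}=\inf_\theta\{\mathrm{ES}(Y_\theta(W))+\theta p\}.$$

This equals $\kappa(\tau)$ at $p=0$ and $\kappa(\tau+\ln2)$ at $p=\infty$.

Let $p\in(0,1]$. Since $Y_\theta\ge-\theta$, we may restrict (1) to $y\ge-\theta$. For such $y$, the reflection principle gives

$$\Pr(Y_\theta(W)>y)=\Pr(G>y)+\Pr(G>y+2\theta).$$

With $y_1=y$ and $y_2=y+2\theta$, we must therefore minimize

$$\big[(1-\tfrac p2)y_1+K\mathbb E(G-y_1)_+\big]+\big[\tfrac p2y_2+K\mathbb E(G-y_2)_+\big]$$

subject to $y_2\ge y_1$ and $y_1+y_2\ge0$.

The unconstrained minimizers satisfy $\Pr(G>y_1)=(1-\frac p2)/K$ and $\Pr(G>y_2)=\frac p{2K}$. They are feasible, because the first probability is at least the second and their sum is below $1$. The two brackets then equal $KI((1-\frac p2)/K)$ and $KI(\frac p{2K})$, which proves the formula.

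Strict monotonicity follows from the strict concavity of $I$. The last claim follows from Theorem 4 applied along subsequences. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 1

Append a step with $R_{n+1}=R_n+\theta$ and $X_{n+1}=X_n$. The maximum of the extended path is $Y_\theta+\theta\ge0$.

For $y\ge0$, put $\bar R_t=\max(y,R_0,\dots,R_t)$ and $C_t=\bar R_t-R_t\ge0$. Writing $\Delta$ for one-step increments,

$$X_t\Delta R_t=X_t\Delta\bar R_t-\Delta(XC)_t+C_{t-1}\Delta X_t.$$

The first term is at most $K\Delta\bar R_t$. The second sums to at most $X_0C_0=y$. The third has nonpositive mean. Therefore

$$\mathbb E\sum_{t\le n}X_t\Delta R_t+\theta\,\mathbb EX_n\le y+K\mathbb E(Y_\theta+\theta-y)_+.$$

Minimizing over $y\ge0$ gives $\mathrm{ES}(Y_\theta)+\theta$, which proves the upper bound.

For attainment, let $h$ attain the maximum in (1) for $Y_\theta$. Let $\nu$ be a random index with $Y_\theta=R_\nu-\theta\mathbf 1\{\nu<n\}$. Then $X_t=\mathbb E[h\mathbf 1\{\nu\ge t\}\mid\mathcal F_t]$ is admissible, and its objective equals $\mathbb E[hY_\theta]$.

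For a martingale, the objective is $\mathbb E[X_nR_n]$, and the claim is (1). ∎

### B.2 Proof of Theorem 4

In this proof, $K$, ES and $u=u_{\pi,\theta}$ are taken at tolerance $\tau'$. Fix $\pi\ne0$ and a finite $\theta$, with $\theta=0$ if $p=\infty$. Fix also a clipping radius $\rho>1$. Define $\pi_t\ge0$ by $\pi_t^2=T\int_{(t-1)/T}^{t/T}\pi^2$. We may assume that $\mathcal E_{\rm total}$ is finite.

Draw the $\mu_t$ independently from the density $\varpi(\mu)\propto\prod_l(1-\mu_l^2)^2$ on the cube, which has finite Fisher information. Let $P$ be the resulting law and $\mathcal F_t$ the full history through round $t$. Put $e_t=o_t-\mu_t$ and $v_t=\mathbb E[\|e_t\|^2\mid\mathcal F_{t-1}]$.

**Normalized test vectors.** Let $\Pi$ be the projection onto the ball of radius $\rho$. Given the records and the output, $\mu_t$ has a density, so $e_t\ne0$ almost surely. By continuity, there is a predictable $s_t>0$ such that

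$$f_t=\Pi(e_t/s_t)\quad\text{satisfies}\quad\mathbb E[\|f_t\|^2\mid\mathcal F_{t-1}]=1.$$

The true kernel defines $s_t$ for every history. We have $s_t^2\le v_t$ and $\Pr(\|e_t\|\ge\rho s_t\mid\mathcal F_{t-1})\le\rho^{-2}$.

Let $\vartheta$ be the first round at which the $P$-martingale $\frac1T\sum_{t'\le t}\pi_{t'}^2(\|f_{t'}\|^2-1)$ exceeds $T^{-1/4}$ in absolute value. Doob's inequality gives $P(\vartheta\le T)=O(T^{-1/2})$. After $\vartheta$, replace $f_t$ by a fixed unit vector. For large $T$, every path then satisfies

$$\Big|\frac1T\sum_{t'\le t}\pi_{t'}^2\|f_{t'}\|^2-\int_0^{t/T}\pi^2\Big|\le2T^{-1/4}\quad\text{for all }t.\tag{6}$$

**Accuracy forces correlation.** For $t\le\vartheta$, integration by parts in $\mu_t$, with the records and output held fixed, gives

$$\mathbb E\Big[\Big\langle f_t,\sum_{i\in U_t}x_{i,t}+\nabla\ln\varpi(\mu_t)\Big\rangle\,\Big|\,\mathcal F_{t-1}\Big]=\frac{\mathbb E[(\operatorname{div}\Pi)(e_t/s_t)\mid\mathcal F_{t-1}]}{s_t}\ge\frac{d(1-\rho^{-2})}{\sqrt{v_t}}.$$

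Here we used that $\operatorname{div}\Pi$ equals $d$ inside the ball and is nonnegative outside. The prior term is $O(1)$ by Cauchy–Schwarz, and rounds after $\vartheta$ contribute zero correlation. Thus

$$\mathcal S\triangleq\mathbb E\sum_t\sum_{i\in U_t}\frac{\pi_t\langle f_t,x_{i,t}\rangle}{\sqrt T}\ \ge\ \frac{d(1-\rho^{-2})}{\sqrt T}\,\mathbb E\sum_{t\le\vartheta\wedge T}\frac{\pi_t}{\sqrt{v_t}}-O(\sqrt T).\tag{7}$$

**The contribution of one user.** Condition on the history up to the recruitment of user $i$ after round $s$, with $s=0$ for initial users. Let $Q$ be the law of the same process, except that in rounds $s<t\le\zeta_i$ the output is drawn from $\mathcal M_t(\cdot\mid Z^{-i}_{\le t},O_{<t})$. Leaks are computed by the same formulas as under $P$, with any fixed convention on $P$-null histories.

The events $E_t=\{\Lambda_{i,t\wedge\zeta_i}\le\tau'\}$ decrease in $t$. On $\mathcal F_t$, the measure $P(\cdot\cap E_t)$ has $Q$-density

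$$X_t=e^{\Lambda_{i,t\wedge\zeta_i}}\mathbf 1_{E_t}\le K.$$

Hence $X$ is a $Q$-supermartingale with $X_s=1$.

Let $\tilde x_t=x_{i,t}$ for $t\le\zeta_i$, and let $\tilde x_t$ be a fresh standard Gaussian vector afterwards. Set $R_s=0$ and

$$\Delta R_t=\pi_t\langle f_t,\tilde x_t\rangle/\sqrt T+r\,u(t/T).$$

Under $Q$, the vector $\tilde x_t$ is independent of $(\mathcal F_{t-1},f_t)$. Given these, the first term is centered Gaussian with variance $\pi_t^2\|f_t\|^2/T$. Interpolating with independent Brownian bridges represents its partial sums as a Brownian motion evaluated at the accumulated variance.

By (6), this variance is within $4T^{-1/4}$ of $\int_{s/T}^{t/T}\pi^2$. The drift is a Riemann sum for $\lambda\int u$. The modulus of continuity of Brownian motion therefore gives a coupling in which $Y_\theta(R)-Y_\theta(R^{s/T})\to0$ in $L^1$, uniformly over $s$, the history and the mechanism. Lemma 1 and (2) yield

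$$\mathbb E_P\sum_{t>s}\mathbf 1_{E_t}\Delta R_t\le u(s/T)+\theta P(E_T^c)+o(1).\tag{8}$$

**Summing over users.** We compare the correlation part of (8) with user $i$'s contribution to $\mathcal S$:

- Before $\zeta_i$, the terms agree.
- After $\zeta_i$, the terms in (8) have mean zero.
- From $\zeta_i$ on, she is present for at most a geometric number of rounds. Each contributes at most $\rho\|\pi\|_\infty\max_t\|x_{i,t}\|/\sqrt T$. By Cauchy–Schwarz, their expected total is $O(\sqrt{\ln T/T})$.

Now sum (8) over all users, whose expected number is at most $e^\lambda N$. Unleaked users satisfy $E_t$ and recruit with probability $r$, and $u\ge0$. The drift terms on the left therefore total at least the expected sum of $u(s/T)$ over all recruits, which also appears on the right. Cancelling,

$$\mathcal S\le N\big(u(0)+\theta p+o(1)\big).\tag{9}$$

**Conclusion.** Jensen's and Hölder's inequalities give

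$$\Big((1-o(1))\,T\!\int\pi^{2/3}\Big)^3\le\Big(\mathbb E\sum_{t\le\vartheta\wedge T}\pi_t^{2/3}\Big)^3\le\Big(\mathbb E\sum_{t\le\vartheta\wedge T}\frac{\pi_t}{\sqrt{v_t}}\Big)^2\,\mathbb E\sum_tv_t.$$

The last factor is at most $\mathcal E_{\rm total}$. Combining (7), (9) and $\sqrt T=o(N)$,

$$\liminf\frac{N^2\mathcal E_{\rm total}}{d^2T^2}\ge(1-\rho^{-2})^2\frac{(\int\pi^{2/3})^3}{(u(0)+\theta p)^2}.$$

Let $\rho\to\infty$ and take the supremum over $\pi$ and $\theta$. The value $\theta=\infty$ is covered by the limit in Appendix A.1. ∎

## C Proofs from Section 5

### C.1 Proof of Lemma 2

**Discrete user values.** Identify $\pi\in[0,\infty)^k$ with a step function. Set $u_k=0$ and, going backwards, let $u_j$ be $\mathrm{ES}(Y_\theta)$ for the path with increments $\pi_bG_b+\varrho u_b$, $j<b\le k$.

Then $u_j\ge0$ and $u_0\ge\kappa(\tau)\|\pi\|_2$. With the later $u_b$ fixed, $u_j$ is convex and even in each $\pi_b$. It is also nondecreasing in the later $u_b$. By induction, $u_0$ is nondecreasing in $\pi\ge0$.

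Give each cohort the optimizer from Lemma 1, which is a martingale if $\theta=\infty$. Multiplying its value by $n_j$ and summing gives

$$\sum_jn_ju_j=\frac1k\sum_b\pi_bA_b+\sum_{b\ge1}n_bu_b-\theta L.$$

Hence some plan satisfies

$$\frac1k\sum_b\pi_bA_b-\theta L=u_0.\tag{10}$$

**Comparison with (2).** Suppose $\pi\le\beta$, and let $\delta_j=|u_j-u_{\pi,\theta}(j/k)|$. Take the $G_b$ to be the increments of $W$. The largest oscillation of $\int\pi\,dW$ within an epoch has mean $O(\beta\sqrt{\ln k/k})$. Since $Y_\theta$ is $1$-Lipschitz in the supremum norm and $u$ is Hölder,

$$\delta_j\le C\sqrt{\ln k/k}+\frac Ck\sum_{b>j}\delta_b,\qquad C=C(\tau,\lambda,\beta).$$

Grönwall's inequality gives $\delta_0=o_k(1)$, uniformly in $\theta$ and in $\pi\le\beta$.

**Separation.** First let $0<p<\infty$. The pairs $(A,L)$ produced by plans form a convex set, because all constraints and outputs are linear in the variables $n_jh_{j,b}$. Suppose this set misses the open convex set

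$$\mathcal C=\Big\{(A,L):A>0,\ \frac1k\sum_bA_b^{-2}<V',\ L<p\Big\}.$$

Then a nonzero functional $\frac1k\sum_b\pi_bA_b-\theta L$ is no larger on plans than on $\mathcal C$. Its coefficients satisfy $\pi,\theta\ge0$, since $\mathcal C$ is stable under increasing $A$ and decreasing $L$. Computing its infimum on $\mathcal C$ by Hölder's inequality and using (10),

$$\sqrt{V'}\,(u_0+\theta p)\le\Big(\int\pi^{2/3}\Big)^{3/2}.\tag{11}$$

This forces $\pi\ne0$, so we normalize $\|\pi\|_2=1$.

For $p=\infty$, drop the coordinate $L$ to obtain (11) with $\theta=0$. For $p=0$, drop it and use only martingale plans, which gives (11) with $\theta=\infty$.

Truncating $\pi$ at $\beta$ does not increase $u_0$, and lowers the right side of (11) by at most $\frac32\beta^{-4/3}$. By (3) and the comparison above,

$$\sqrt{V'}\,(u_0+\theta p)\le\sqrt{V(\tau,p)}\,\big(u_0+\theta p+o_k(1)\big)+\tfrac32\beta^{-4/3}.$$

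Since $u_0\ge\kappa(\tau)$ and $V'>V(\tau,p)$, this is false when $\beta$, and then $k$, are large. Some plan therefore lies in $\mathcal C$.

**Regularization.** Apply three operations with a small $\gamma>0$:

1. Replace $h_{j,b}(g)$ by $\mathbb Eh_{j,b}(\sqrt{1-\gamma}\,g+\sqrt\gamma\,G')$, where $G'$ is an independent copy of the increments.
2. Replace $h$ by $(1-\gamma)h+\gamma$.
3. If $p>0$, multiply $h_{j,b}$ by $(1-\gamma)^{b-j}$.

All three preserve supermartingales, and the first two preserve martingales. As $\gamma\to0$, the new $(A,L)$ converges to the old one. Since $\mathcal C$ is open, for small $\gamma$ the result is a regular plan in $\mathcal C$. ∎

### C.2 Proof of Theorem 5

We assume that $k$ divides $T$. Otherwise, round the horizon up and stop at round $T$. This changes the growth per epoch by $O(1/T)$, which the estimates below absorb.

**The nominal process.** A named user has $\Lambda_i=+\infty$, since she cannot be named when her records are deleted. A user not yet activated has $\Lambda_i=0$. We analyze the *nominal* process, in which only named users count as leaked. It agrees with the true process until an unnamed user has $\Lambda_i>\tau$.

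Let $M$ be the number of active users, which is constant within each epoch. Each user survives each naming step with probability bounded below, so by Chernoff bounds $M\ge cN$ for some $c>0$. The total number of users is dominated by a sum of $N$ independent variables with mean at most $e^\lambda$ and bounded moments, so it is at most $2e^\lambda N$. Both statements hold outside an event of probability $O(N^{-a})$ for every $a$. We stop the process if either fails.

Every quantity below is set to zero after stopping, and whenever the users it involves are inactive. For random variables, $X=O(\beta)$ means that $\|X\|_{L^a}\le C_a\beta$ for all finite $a$, uniformly over users, rounds and $\mu$. By Burkholder's inequality, a sum of $n$ martingale differences that are each $O(\beta)$ is $O(\beta\sqrt n)$. The past of a round includes the names drawn in that round, which do not depend on its records. Put

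$$\epsilon=N^{-1/2}+\sqrt{N/T}.$$

**Step 1: score dynamics.** Let $\bar w$ be the mean active weight, $\chi_t=m_b-\bar w$, and $\Delta W_i=D^{-1/2}\langle\xi,x_{i,t}\rangle$. The weights are bounded and predictable, and $\mathbb E\langle y_i,y_l\rangle=d(\mathbf 1_{i=l}-1/M)$. Hence

$$\Delta B_i=\Delta W_i+(w_i+\chi_t)/T+\Delta\Xi_i.$$

Here $\Delta\Xi_i$ is the sum of $-D^{-1/2}\langle\xi,\bar z-\mu_t\rangle$ and the centered part of $D^{-1}\langle\sum_lw_ly_l,y_i\rangle$. It is a martingale difference of size $O((NT)^{-1/2}+\sqrt N/T)=O(\epsilon/\sqrt T)$.

It follows that $(\Delta B_i)^2=(\Delta W_i)^2+O(\epsilon/T)$. Moreover, $(\Delta W_i)^2-1/T$ is a martingale difference of size $O(1/T)$. For $F(v,g,x)$ with bounded derivatives, Taylor's formula then gives, over any initial segment of an epoch,

$$\sum\Delta F=\sum F_x\Delta W_i+\frac1T\sum\Big(F_v+\tfrac12F_{xx}+(w_i+\chi_t)F_x\Big)+O(\epsilon).\tag{12}$$

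**Step 2: population averages.** We claim that in epoch $b$,

$$M/N=S_b+O(\epsilon),\qquad\chi_t=O(\epsilon).\tag{13}$$

Fix a cohort $j<b$, of size $N_j$. Let $\psi$ be either $h_{j,b}$ or its derivative in the last coordinate. In epoch $b'$, with $j<b'\le b$, let $\hat\psi(v,g,x)$ be the conditional expectation of $\psi$ for a Brownian path with completed increments $g$ and current increment $x$ at time $v$. Put $F=\hat\psi/H_{j,b'}$. Both numerator and denominator solve the backward heat equation, so

$$F_v+\tfrac12F_{xx}+w_iF_x=0.$$

We track $\frac1N\sum_iF$ over the active users of the cohort, starting from $(N_j/N)\mathbb E\psi$ just before their first naming step.

- At a naming step, the change of denominator exactly offsets the survival probability. The fluctuation is $O(N^{-1/2})$.
- Within an epoch, the terms $F_x\Delta W_i$ are centered and independent across users, given $\xi$ and the past. Their average, summed over rounds, is $O(N^{-1/2})$.

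By (12), the total change before round $t$ is $O(\epsilon)$ plus a remainder bounded by $\frac CT\sum_{t'<t}|\chi_{t'}|$.

In epoch $b$, the two choices of $\psi$ give $F=1$ and $F=w_i$. The corresponding values of $\mathbb E\psi$ are $\mathbb Eh_{j,b}$ and, by Gaussian integration by parts, $k\mathbb E[G_bh_{j,b}]$.

If $M_j$ users are active in epoch $j$, each independently generates $(1+r)^{T/k}-1=\varrho+O(1/T)$ descendants on average during that epoch. Thus $N_j=\varrho M_j+O(\sqrt N)$. By induction over epochs, $M/N$ and $\frac1N\sum_iw_i$ equal $S_b$ and $A_b$, up to errors of the form above. Since $M\ge cN$,

$$\|\chi_t\|_{L^a}\le C_a\epsilon+\frac CT\sum_{t'<t}\|\chi_{t'}\|_{L^a}.$$

Grönwall's inequality proves (13). It also follows that $N_j/N=n_j+O(\epsilon)$, so the number of named users is $N(L+O(\epsilon))$.

**Step 3: deleting one user.** Fix an active user $i$. Primes denote quantities computed from $Z^{-i}$ and the same outputs. For $l\ne i$,

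$$y_l'=y_l+\frac{y_i}{M-1},\qquad\eta'=\eta+\frac{\tilde m\,y_i}{\sqrt D},\qquad\tilde m=\frac{NA_b}{M-1}=m_b+O(\epsilon).$$

Consequently,

$$\Delta B_l'-\Delta B_l=\frac{\Delta B_i-m_b/T}{M-1}+\frac{\tilde m}D\langle y_i,y_l'\rangle.$$

Within an epoch, the first term sums to $O(1/N)$. The second is a martingale difference of size $O(1/T)$, because $\mathbb E\langle y_i,y'_l\rangle=0$. All scores of user $l$ therefore change by $O(1/N+T^{-1/2})=O(\epsilon/\sqrt N)$.

The weights $w_l$ and the naming probabilities $\omega_l$ are Lipschitz functions of the scores. Hence

$$\sum_{l\ne i}(w_l'-w_l)^2=O(\epsilon^2),\qquad\sum_{l\ne i}(\omega_l'-\omega_l)^2=O(\epsilon^2).\tag{14}$$

**Step 4: the likelihood ratio.** With or without user $i$, the estimate is conditionally Gaussian with covariance $\sigma_b^2I_d$. Its contribution to $\Lambda_i$ is $\langle\xi,\delta\rangle+\frac12\|\delta\|^2$, where

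$$\delta=\xi'-\xi=\frac1{\sqrt D}\Big[\Big(w_i+\tilde m-\frac{\sum_{l\ne i}w_l}{M-1}\Big)y_i-\sum_{l\ne i}(w_l'-w_l)y_l'\Big].$$

The coefficients are predictable and the records are fresh Gaussians. Thus (13) and (14) give $\delta=D^{-1/2}(w_ix_{i,t}+O(\epsilon))$. Since $\xi$ is independent of $\delta$ and the past, these contributions sum to

$$\sum w_i\Delta W_i+\frac1{2T}\sum w_i^2+O(\epsilon).$$

For $F=\ln H_{j,b}$, we have $F_x=w_i$ and $F_v+\frac12F_{xx}=-\frac12w_i^2$. By (12) and (13), the sum above equals the increment of $\ln H_{j,b}$, up to $O(\epsilon)$.

At a naming step that user $i$ survives, her own survival contributes exactly $\ln(H_{j,b}/h_{j,b-1})$. Each other user contributes a Bernoulli log-likelihood ratio. These terms vanish for a martingale plan. Otherwise they are conditionally independent and, by regularity, bounded by $C|\omega_l'-\omega_l|$, with conditional means in $[0,C(\omega_l'-\omega_l)^2]$. By (14), their sum is $O(\epsilon)$.

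Telescoping from $h_{j,j}=1$, every active user satisfies

$$\Lambda_{i,t}=\ln H_{j(i),b}(t/T,g_i,B_i)+O(\epsilon).$$

Regularity gives $\ln H\le\tau-c'$ for a constant $c'>0$, and $\epsilon$ is polynomially small in $N$. Apply Markov's inequality with a high moment, and a union bound over the $O(N^3)$ pairs $(i,t)$. Outside an event of probability $O(N^{-a})$, for every $a$, no unnamed user is leaked, and the true and nominal processes coincide.

The total number of users has second moment $O(N^2)$, so the exceptional event adds $O(N^{-a})$ expected leaks, again for every $a$. Together with Step 2, this proves both claims about leakage.

**Step 5: the error.** In the true process, if $M\ge1$ users are active, the conditional mean squared error of a round is

$$\frac dM+d\sigma_b^2\Big(1+\frac1D\sum_i(w_i-\bar w)^2\Big).$$

If nobody is active, it is at most $d$. We have $\mathbb EM=O(N)$, and $M\ge cN$ outside an event of probability $O(N^{-a})$. The expected error of the round is therefore

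$$d\sigma_b^2\big(1+O(N/T)\big)+O(1/N)=(1+o(1))\frac{d^2T}{N^2A_b^2}.$$

Summing over the $T/k$ rounds of each epoch completes the proof. ∎
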